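\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hv}{\widehat{v}}
\newcommand{\hl}{\widehat{\lambda}}
\newcommand{\lwin}{\lambda_{\mathrm{win}}}
\newcommand{\lopt}{\lambda_{\mathrm{opt}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\begin{document}

\title{The price of forgetting in subspace tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Subspace trackers such as CPAST follow the leading eigenvector of a sample covariance matrix in which each observation is weighted by its age. We ask how much is lost by forgetting in this way. For a drifting spike in high dimension we find the weakest signal that a given window can track, and then optimize over the window. Even the best window is suboptimal: its squared threshold is at least $3\sqrt3/4$ times the information-theoretic one. This constant comes from the sharp Young inequality and is attained exactly for a Gaussian correlation function. For a drift with long memory the ratio can be infinite. The loss disappears if pairs of observations are weighted instead of single ones.
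\end{abstract}

\section{Introduction}
The projection approximation methods PAST \cite{yang} and CPAST \cite{vk} adapt to a moving signal subspace by discounting old observations with a forgetting factor $\gamma<1$. Other trackers use a sliding window. In both cases the past is summarized by one weighted sample covariance matrix, and only the weights are left to the designer. We ask whether a good choice of weights is enough. Can a subspace that is trackable at all always be tracked with some window?

Belomestny and Krymova \cite{bk} formulate CPAST for a time-varying covariance and apply it with $\gamma=0.9$, while their error bounds concern a fixed subspace and $\gamma=1$. For a fixed subspace in high dimension, the sample eigenvector is informative only above the threshold of Baik, Ben Arous and P\'ech\'e \cite{bbp,paul}, and this threshold is optimal for detecting an unstructured spike \cite{pwbm}. Hong, Fessler and Balzano \cite{hfb} treat weighted samples. Yan, Hu, Zhang and Li \cite{yhzl} analyze the orthogonal iteration with exponential weights, under the assumption that the drift within the window is negligible. When it is not negligible, Bienstock, Jeong, Shukla and Yun \cite{bjsy} show that a block power method is minimax optimal up to constant and logarithmic factors. That precision does not separate one window from another, or windows from other estimators. In dynamic networks, Ghasemian et al.\ \cite{gzcmp} derived a detectability threshold by a non-rigorous tree argument. It is the analogue of $\lopt$ below.

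We answer the question for one spike of strength $\lambda$ whose direction has correlation function $K$ in time. We find the threshold and the limiting error of each regular window, and show that the CPAST iteration has the threshold of its exponential window. The best threshold of a window and the best threshold of an arbitrary estimator turn out to be
\[
\lwin=\frac{1}{\|K*\cdot\|_{L^{4/3}\to L^4}},\qquad \lopt=\frac1{\|K\|_2}.
\]
The sharp form of Young's inequality then gives $\lwin^2\ge\frac{3\sqrt3}{4}\lopt^2$, so the answer is negative for every $K\in L^2$. For a Markov drift the ratio is $4/3$, and the best windows are built from $\mathrm{sech}^2$. We also give a spectral method that works down to $\lopt$.

Section~\ref{sec:setup} fixes the model. Section~\ref{sec:win} treats CPAST and general windows. Section~\ref{sec:pair} introduces pairwise forgetting and compares the two thresholds, and Section~\ref{sec:ex} evaluates them in examples. In Section~\ref{sec:proofs} the theorems are deduced from lemmas, which are proved in Appendix~A. Appendix~B states the results that we quote.

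\section{Main setup}\label{sec:setup}
We use the observation model of \cite{bk} with one spike and unit noise variance,
\begin{equation}\label{model}
x(t)=\sqrt{\lambda}\,\eta(t)v(t)+\xi(t)\in\R^n,\qquad t\in\mathbb Z .
\end{equation}
The variables $\eta(t)\sim\mathcal N(0,1)$ and $\xi(t)\sim\mathcal N(0,I_n)$ are mutually independent and independent of $v$. The coordinates of $v$ are independent centered stationary Gaussian sequences with
\[
\E[v_i(t)v_i(t')]=\frac1nK\Big(\frac{t-t'}{n}\Big).
\]
Here $K:\R\to(0,1]$ is continuous and positive definite, and $K(0)=1$. So $v(t)$ is asymptotically a unit vector, and it turns through a non-vanishing angle during $n$ observations. The choice $K\equiv1$ gives a fixed spike. Both $\lambda>0$ and $K$ are fixed, and limits of random variables are taken in probability as $n\to\infty$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the norm in $L^p(\R)$. The norm of a kernel means the norm of its integral operator on $L^2$. The error of a unit vector $\hv$ used in \cite{bk} equals $1-\langle\hv,v(t)\rangle^2+o(1)$. We call $\langle\hv,v(t)\rangle^2$ the overlap. A blind guess has overlap tending to zero.

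A \emph{window} is a function $w:[0,\infty)\to[0,\infty)$, not identically zero, which is right-continuous, has left limits and satisfies
\[
\|w\|_*=\sum_{m\ge0}\ \sup_{m\le s<m+1}|w(s)|<\infty .
\]
It defines the weighted covariance matrix
\[
\hS_w(t)=\frac1n\sum_{j\ge0}w(j/n)\,x(t-j)x^{\top}(t-j).
\]
A window is \emph{regular} if, for some $L\in(0,\infty]$, it is Lipschitz on $[0,L)$ and vanishes on $[L,\infty)$. The forgetting factor $\gamma=e^{-1/(\ell n)}$ corresponds to $w(s)=e^{-s/\ell}$, and the sliding window to $w=1_{[0,L)}$. Both are regular. Functions on $[0,\infty)$ are extended by zero to $\R$.

\section{CPAST and other windows}\label{sec:win}
\subsection{Threshold of a window}
For a bounded integrable $\phi\ge0$, let $\Lambda(\phi)$ be the norm of the kernel $\sqrt{\phi(s)}\,K(s-s')\sqrt{\phi(s')}$. Given a regular window, put
\[
\phi_g=\frac{gw}{1-gw},\qquad 0<g<\frac{1}{\sup w}.
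\]
The norm $\|\phi_g\|_2$ increases continuously from $0$, and it tends to infinity by the Lipschitz condition. Define $g_w$ and $\lambda_c(w)$ by
\[
\|\phi_{g_w}\|_2=1,\qquad \lambda_c(w)=1/\Lambda(\phi_{g_w}).
\]

\begin{theorem}\label{th:win}
Let $w$ be regular, and let $\hl_1\ge\hl_2\ge\dots$ be the eigenvalues of $\hS_w(t)$.

(a) Suppose that $\lambda>\lambda_c(w)$. Let $g<g_w$ solve $\lambda\Lambda(\phi_g)=1$, put $\phi=\phi_g$, and let $p$ be the positive solution of
\[
p=\lambda K*(\phi p),\qquad \lambda\int\phi p^2=1 .
\]
Then $\hl_1\to\rho=(1+\int\phi)/g$, and $\mathbf P(\hl_2\le\rho-c)\to1$ for some $c>0$. The overlap of the leading eigenvector tends to
\begin{equation}\label{overlap}
q(w)=p(0)^2\,\frac{1-\int\phi^2}{1+\lambda\int\phi^2p^2}>0 .
\end{equation}

(b) Suppose that $\lambda<\lambda_c(w)$. Then for every $\varepsilon>0$ the largest overlap of an eigenvector of $\hS_w(t)$ with eigenvalue at least $\varepsilon$ tends to zero.
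\end{theorem}

\begin{remark}
Part (b) covers the leading eigenvector, since $\hl_1\ge n^{-1}\tr\hS_w(t)\to\int w$. For $K\equiv1$ one has $p\equiv1$, and \eqref{overlap} is the formula of \cite{hfb} with equal noise variances. If also $w=1_{[0,L)}$, then $\lambda_c=L^{-1/2}$, as in \cite{bbp,paul}.
\end{remark}

\subsection{Convergence of CPAST}
CPAST, in the form given in \cite{bk}, does not compute eigenvectors. It makes one multiplication and one normalization per observation:
\begin{equation}\label{cpast}
\hv(t)=\frac{\hS_w(t)\hv(t-1)}{|\hS_w(t)\hv(t-1)|},\qquad w(s)=e^{-s/\ell},\quad t=1,2,\dots
\end{equation}
The next result shows that this does not change the threshold.

\begin{theorem}\label{th:cpast}
(a) Let $\lambda>\lambda_c(w)$, and let $\hv(0)$ be uniform on the sphere and independent of everything else. If $T/\log n\to\infty$ and $T=O(n)$, then $\langle\hv(T),v(T)\rangle^2\to q(w)$.

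(b) Let $\lambda<\lambda_c(w)$ and $T=T_n\to\infty$. Then $T^{-1}\sum_{t=1}^T\langle\hv(t),v(t)\rangle^2\to0$ for any unit vector $\hv(0)$, even for $\hv(0)=v(0)/|v(0)|$.
\end{theorem}

\subsection{The best window}
Define
\[
\kappa(K)=\sup_u\frac{\iint u(s)K(s-s')u(s')\,ds\,ds'}{\|u\|_{4/3}^2}\in(0,\infty],\qquad \lwin=\frac1{\kappa(K)},
\]
where $u\ne0$ is bounded and compactly supported. As $K$ is positive definite, $\kappa(K)$ is the norm of convolution with $K$ from $L^{4/3}$ to $L^4$.

\begin{theorem}\label{th:best}
The infimum of $\lambda_c(w)$ over regular windows is $\lwin$. If $\lambda<\lwin$, the conclusion of Theorem~\ref{th:win}(b) holds for every window, regular or not.
\end{theorem}

\begin{remark}
Good windows are obtained by maximizing $\Lambda(\phi)$ subject to $\|\phi\|_2=1$ and setting $w=\phi/(1+\phi)$. A similar change of variables yields the optimal spectral method for phase retrieval \cite{mm}.
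\end{remark}

\section{Pairwise forgetting}\label{sec:pair}
\subsection{Parameters and main steps}
The nonzero eigenvalues of $\hS_w(t)$ are those of the matrix with entries $n^{-1}\sqrt{w(i/n)w(j/n)}\,\langle x(t-i),x(t-j)\rangle$. So a window gives each pair of observations a weight of product form. We drop this restriction.

Fix a horizon $L$ and a number of blocks $k$. Put $\delta=L/k$ and $b(s)=\lfloor s/\delta\rfloor$. Let $K_\delta$ be the matrix with entries $K((b-b')\delta)$, $0\le b,b'<k$, and put $\bar K(s,s')=(K_\delta)_{b(s),b(s')}$. Let $\mu$ be the norm of the kernel $\bar K(s,s')K(s-s')$ on $[0,L)$, and set
\[
\theta=\frac1{\lambda\mu},\qquad H=\theta K_\delta(I+\theta\delta K_\delta)^{-1}.
\]
At time $t$ the estimator is computed in three steps.
\begin{enumerate}
\item \textit{weighting}: for $0\le i,j<Ln$ put
\[
G_{ij}=n^{-1}H_{b(i/n),b(j/n)}\langle x(t-i),x(t-j)\rangle;
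\]
\item \textit{eigenvector}: find a leading eigenvector $(a_j)$ of $G$;
\item \textit{synthesis}: let $\widetilde v(t)$ be the unit vector along $\sum_jH_{0,b(j/n)}\,a_j\,x(t-j)$.
\end{enumerate}
The method uses $\lambda$ and $K$. It stores $O(n^2)$ numbers, as does $\hS_w(t)$.

\begin{remark}
For $K(s)=e^{-|s|/\tau}$, the analogue of $H$ on the whole line has a kernel proportional to $\exp(-|s-s'|\sqrt{1+2\theta\tau}/\tau)$. Roughly speaking, the weights $\gamma^{(i+j)/2}$ of CPAST are replaced by weights of the form $\gamma^{|i-j|}$.
\end{remark}

\subsection{Optimality and comparison with windows}
Put $\lopt=1/\|K\|_2$, with $\lopt=0$ if $K\notin L^2$.

\begin{theorem}\label{th:pair}
(a) Let $\lambda>\lopt$. If first $L$ and then $k$ are chosen large enough, depending only on $\lambda$ and $K$, then $\mathbf P(\langle\widetilde v(t),v(t)\rangle^2\ge q)\to1$ for some $q>0$.

(b) Let $\lambda<\lopt$. Then $\sup\E\langle\hv,v(t)\rangle^2\to0$, where the supremum is over all unit vectors $\hv$ that are functions of the entire past $(x(t'))_{t'\le t}$.
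\end{theorem}

The price of forgetting by age is therefore the ratio of $\lwin$ to $\lopt$.

\begin{theorem}\label{th:price}
For every $K\in L^2$,
\[
\lwin^2\ \ge\ \frac{3\sqrt3}{4}\,\lopt^2 ,
\]
with equality if and only if $K(s)=e^{-s^2/(2\tau^2)}$ for some $\tau>0$. For $K(s)=e^{-|s|/\tau}$ one has $\lopt^2=1/\tau$ and $\lwin^2=4/(3\tau)$. For $K(s)=(1+s^2)^{-1/4}$ one has $\lopt=0$ and $\lwin=\Gamma(3/4)/\Gamma(1/4)$.
\end{theorem}

\begin{remark}
Replacing $K(s)$ by $K(s/\tau)$ divides both squared thresholds by $\tau$. Hence, at a given signal strength, the speed limit of pairwise forgetting is at least $3\sqrt3/4\approx1.30$ times that of the best window. In the last example pairwise forgetting tracks an arbitrarily weak signal, while all windows fail below $\lwin\approx0.338$.
\end{remark}

\section{Numerical values}\label{sec:ex}
We compare the usual windows for the Markov drift $K(s)=e^{-|s|/\tau}$. After rescaling to $\tau=1$, the equation $p=\lambda K*(\phi p)$ becomes
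\[
-p''+p=2\lambda\phi p\ \text{ on }(0,\infty),\qquad p'(0)=p(0),\quad p(\infty)=0 .
\]

For the sliding window, $\phi_{g_w}=L^{-1/2}1_{[0,L)}$ and $p$ is a cosine inside the window. Writing $L=2\tau\omega^{-1}\arctan(1/\omega)$ with $\omega>0$, we get
\[
\tau\lambda_c^2=(1+\omega^2)^2\,\frac{\arctan(1/\omega)}{2\omega}.
\]

For CPAST, let $\ell=\nu\tau/2$ with $\nu$ fixed, and let $\tau\to\infty$. Then $g_w\to0$, and the rescaled profile $\sqrt\tau\phi_{g_w}(\tau s)$ tends to $2\nu^{-1/2}e^{-2s/\nu}$ in $L^1$. The decaying solution is the Bessel function $p(s)=J_\nu(\beta e^{-s/\nu})$, where $\beta^2=4\lambda\nu^{3/2}$. The boundary condition reads $J_{\nu-1}(\beta)=0$. If $j_{\nu-1}$ is the first positive zero, then
\[
\tau\lambda_c^2\to\frac{j_{\nu-1}^4}{16\nu^3}.
\]

By the proof of Theorem~\ref{th:price}, the value $\lwin$ is approached by
\[
w(s)=\Big(1+\sqrt{4\tau/3}\,\cosh^2\frac{s-s_0}{\tau}\Big)^{-1},\qquad s_0\to\infty .
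\]
The results are collected below. The first two entries are numerical minima of the formulas above, and the last two are exact.
\begin{center}
\begin{tabular}{lc}
method & critical value of $\lambda^2\tau$\\ \hline
CPAST, slow drift, $\nu\approx3.3$ & $1.61$\\
sliding window, $L\approx2.3\tau$ & $1.51$\\
best window & $4/3$\\
pairwise forgetting (optimal) & $1$
\end{tabular}
\end{center}
The table concerns thresholds only. The windows with the lowest thresholds give little weight to the newest data, and we do not claim that they have the largest overlap for a strong signal.

\section{Scheme of the proofs}\label{sec:proofs}
By stationarity we may take $t=0$. From now on $x_j=x(-j)$ and $v_j=v(-j)$, and likewise for $\eta$ and $\xi$. Choose unit vectors $f(s)$, $s\in\R$, in an infinite-dimensional Hilbert space $\mathcal H$ such that $\langle f(s),f(s')\rangle=K(s-s')$. Put $A_\phi=\int\phi ff^{\top}ds$. For $\phi\ge0$, the kernel defining $\Lambda(\phi)$ is the Gram kernel of $\sqrt\phi f$, so $\Lambda(\phi)=\|A_\phi\|$.

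\subsection{Outliers for general pair weights}
A \emph{profile} is a right-continuous function $h:[0,\infty)\to\R^k$ with left limits and $\||h|^2\|_*<\infty$. A \emph{step profile} is constant on each of finitely many intervals that partition some bounded $[0,L)$, and vanishes elsewhere. Both of our estimators come from the matrix
\[
M_h=\frac1n\sum_{j\ge0}\big(h(j/n)\otimes x_j\big)\big(h(j/n)\otimes x_j\big)^{\top}.
\]
The first lemma reduces its study to finitely many blocks.

\begin{lemma}\label{l:approx}
(a) $\E\|M_h-M_{h'}\|\le C\|hh^{\top}-h'h'^{\top}\|_*$, with $C$ depending only on $\lambda$.

(b) Let $h$ vanish outside $[0,L)$, and split $[0,L)$ into finitely many intervals of length at most $\varepsilon$. Define $\bar M_h$ by replacing $v_j$, on each interval, by its value at the first index. Then $\E\|M_h-\bar M_h\|\le C_{h,\lambda}\sup_{|s|\le\varepsilon}\sqrt{1-K(s)}$.
\end{lemma}

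Let $R$ be a positive definite $k\times k$ matrix with $\sup h^{\top}Rh<1$. Put
\[
\psi(s)=\frac1{1-h(s)^{\top}Rh(s)},\qquad Q(s,s')=h(s)^{\top}Rh(s').
\]
For $z>0$ we call $(z,R)$ a \emph{stable pair} if the matrix Dyson equation
\begin{equation}\label{mde}
R^{-1}=zI-\int\psi\,hh^{\top}ds
\end{equation}
holds and the kernel $\psi(s)Q(s,s')^2\psi(s')$ has norm less than one.

\begin{lemma}\label{l:noise}
(a) A stable pair extends to a locally unique family of stable pairs $(z,R(z))$. This family is analytic in $z$, depends continuously on $hh^{\top}$ in the norm $\|\cdot\|_*$, and satisfies $R'(z)\preceq0$.

(b) Let $h$ be a step profile and $(z,R)$ a stable pair. Let $G^0$ be the Gram matrix of the vectors $n^{-1/2}h(j/n)\otimes\xi_j$, $0\le j<Ln$, where the dimension of $\xi_j$ is $n-O(1)$. Then $\mathbf P(\|G^0\|\le z-c)\to1$ for some $c>0$. Moreover, for deterministic vectors $a,a'$ of bounded length,
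\[
a^{\top}\big[z(z-G^0)^{-1}-\mathrm{diag}(\psi(j/n))\big]a'\to0 .
\]
\end{lemma}

The signal enters through the following operator on $\R^k\otimes\mathcal H$:
\begin{equation}\label{D}
\begin{split}
D(z)&=R^{-1}\otimes I-\lambda\int\psi\,(h\otimes f)(h\otimes f)^{\top}ds\\
&=z-\int\psi\,hh^{\top}\otimes(I+\lambda ff^{\top})\,ds .
\end{split}
\end{equation}
For $a\in\R^k$ put $m_n(z)=(a\otimes v_0)^{\top}(z-M_h)^{-1}(a\otimes v_0)$. The next two lemmas adapt the usual method for perturbations of finite rank, see \cite{bgn}.

\begin{lemma}\label{l:res}
(a) Let $(z,R)$ be stable and $D(z)$ invertible. With probability tending to one, the number of eigenvalues of $M_h$ above $z$ equals the number of negative eigenvalues of $D(z)$. Moreover,
\[
m_n(z)\to\langle a\otimes f(0),D(z)^{-1}(a\otimes f(0))\rangle .
\]

(b) Let $w$ be a window, $h=\sqrt w$, $a=1$ and $\im z>0$. There is $g$ with $\im g<0$ such that, for $\phi=gw/(1-gw)$,
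\begin{equation}\label{mp}
z=\frac1g+\int\frac{w}{1-gw},\qquad m_n(z)\to m(z)=g\,\langle f(0),(I-\lambda A_\phi)^{-1}f(0)\rangle .
\end{equation}
\end{lemma}

\begin{lemma}\label{l:out}
Let $(z_*,R)$ be stable. Suppose that $Q(s,s')>0$ whenever $h(s)$ and $h(s')$ are nonzero, and that the kernel
\begin{equation}\label{T}
\lambda\sqrt{\psi(s)}\,Q(s,s')K(s-s')\sqrt{\psi(s')}
\end{equation}
has norm one. Then the null space of $D(z_*)$ is spanned by a unit vector $e=\int u\,(Rh\otimes f)\,ds$, with $u>0$ on $\{h\ne0\}$. The largest eigenvalue of $M_h$ tends to $z_*$. For some $c>0$ the second one is at most $z_*-c$ with probability tending to one. The leading unit eigenvector $Y$ satisfies
\[
\langle Y,a\otimes v_0\rangle^2\to\frac{\langle e,a\otimes f(0)\rangle^2}{\langle e,D'(z_*)e\rangle}.
\]
\end{lemma}

\subsection{Results for windows and CPAST}
Below the threshold, even approximate eigenvectors have no overlap.

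\begin{lemma}\label{l:sub}
Let $w$ be a window. Suppose that either $\lambda\Lambda(\phi)\le c\|\phi\|_2$ for some $c<1$ and all bounded integrable $\phi\ge0$, or $w$ is regular and $\lambda<\lambda_c(w)$. Let $y_n$ be random unit vectors and $E_n\ge\varepsilon>0$ random numbers with $|(\hS_w(0)-E_n)y_n|\to0$. Then $\langle y_n,v_0\rangle\to0$. If $\{w>0\}$ has measure greater than one, $\varepsilon=0$ is also allowed.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:win}]
Part (b) is contained in Lemma~\ref{l:sub}. For (a), take $k=1$, $h=\sqrt w$ and $R=g$. Then $\psi=1+\phi_g$, and \eqref{mde} reads $z=z(g)=(1+\int\phi_g)/g$. The stability kernel is $\phi_g(s)\phi_g(s')$, so the pair is stable for $g<g_w$. The kernel \eqref{T} has norm $\lambda\Lambda(\phi_g)$, which is continuous and strictly increasing in $g$ and tends to zero as $g\to0$. Hence Lemma~\ref{l:out} applies at the stated value of $g$.

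Here $D=(I-\lambda A_\phi)/g$. So $p=\langle e,f\rangle$ is positive, $e=\lambda\int\phi pf$, and $p$ solves the equations of the theorem. Since $\partial_g\phi_g=\phi_g(1+\phi_g)/g$,
\[
\langle e,\partial_gD\,e\rangle=-\frac{1+\lambda\int\phi^2p^2}{g^2},\qquad z'(g)=-\frac{1-\int\phi^2}{g^2}.
\]
The ratio of these two quantities is $\langle e,D'(z_*)e\rangle$, which gives \eqref{overlap}.
\end{proof}

\begin{lemma}\label{l:cpast}
Consider the iteration \eqref{cpast}.

(a) Under the assumptions of Theorem~\ref{th:cpast}(a), the angle between $\hv(T)$ and the leading eigenspace of $\hS_w(T)$ tends to zero.

(b) Let $\hv(0)$ be arbitrary and $T\to\infty$. Let $t$ be uniform on $\{1,\dots,T\}$ and independent of everything else. Then $\min_{E\ge0}|(\hS_w(t)-E)\hv(t-1)|\to0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:cpast}]
Part (a) follows from Lemma~\ref{l:cpast}(a) and Theorem~\ref{th:win}(a). For (b), a shift by the random time $t$ preserves the law of the model. Lemmas~\ref{l:cpast}(b) and~\ref{l:sub} therefore give $\langle\hv(t-1),v(t)\rangle\to0$. Since $\E|v(t)-v(t-1)|^2\to0$ and $\E|v(t)|^4\le3$, we get $\E\langle\hv(t-1),v(t-1)\rangle^2\to0$. This differs from the expectation of the average in (b) by at most $1/T$.
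\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:best}]
We have $\Lambda(\phi)=\sup_{|y|=1}\int\phi\,\langle y,f\rangle^2$. By duality in $L^2$, and then between $L^4$ and $L^{4/3}$,
\begin{equation}\label{dual}
\sup_{\phi\ge0,\ \|\phi\|_2=1}\Lambda(\phi)=\sup_{|y|=1}\|\langle y,f\rangle\|_4^2=\sup_{\|u\|_{4/3}=1}\Big|\int uf\Big|^2=\kappa(K).
\end{equation}
So $\lambda_c(w)\ge\lwin$, and the second assertion follows from Lemma~\ref{l:sub}. The first supremum in \eqref{dual} may be restricted to Lipschitz functions with compact support. As $\Lambda$ is translation invariant, the support may be placed in $[0,\infty)$. For such $\phi$, the window $w=\phi/(1+\phi)$ is regular, $g_w=1$, and $\lambda_c(w)=1/\Lambda(\phi)$.
\end{proof}

\subsection{Results for pairwise forgetting}
Let $\mathcal D_T(\lambda)$ be the Kullback--Leibler divergence of the law of $T$ consecutive observations \eqref{model} from the law of pure noise.

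\begin{lemma}\label{l:kl}
If $\lambda<\lopt$, then $\lim_{n\to\infty}\liminf_{T\to\infty}\mathcal D_T(\lambda)/T=0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:pair}]
(a) For $s<L$ let $h(s)$ be column number $b(s)$ of $H^{1/2}$, and let $h(s)=0$ otherwise. Then $G$ is the Gram matrix of the vectors $n^{-1/2}h(j/n)\otimes x_j$. Hence $\widetilde v(0)$ is proportional to $(h(0)^{\top}\otimes I)Y$, a vector of length at most $|h(0)|$. Put
\[
z_*=1+\theta,\qquad R=\frac{(I-\delta H)^{-1}}{1+\theta}=\frac{I+\theta\delta K_\delta}{1+\theta}.
\]
On $[0,L)$ we get $Q=\theta\bar K/(1+\theta)>0$ and $\psi=1+\theta$. Since $\int hh^{\top}=\delta H$, equation \eqref{mde} holds. The kernel \eqref{T} is $\lambda\theta\bar K(s,s')K(s-s')$, and its norm is $\lambda\theta\mu=1$.

The stability kernel is $\theta^2\bar K(s,s')^2$. Let $\mu_L$ be the norm of the kernel $K(s-s')^2$ on $[0,L)$. Testing on a constant function shows that $\liminf_{L\to\infty}\mu_L\ge\|K\|_2^2$, so $\lambda^2\mu_L>1$ for large $L$. As $k\to\infty$, $\bar K(s,s')\to K(s-s')$ uniformly, and the norm of the stability kernel tends to $1/(\lambda^2\mu_L)<1$. We can now apply Lemma~\ref{l:out} with $a=h(0)$. The claim follows because
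\[
\langle e,h(0)\otimes f(0)\rangle=\int_0^Lu(s)Q(0,s)K(s)\,ds>0 .
\]

(b) By the chain rule, $d_m=\mathcal D_{m+1}-\mathcal D_m$ is the mean divergence from $\mathcal N(0,I_n)$ of the law of $x(1)$ given the $m$ preceding observations. By convexity $d_m$ is nondecreasing, so $d_m\le\lim_T\mathcal D_T/T$.

Let $\hv$ be a function of these $m$ observations, and put $q=\E\langle\hv,v(1)\rangle^2$. The variable $\langle\hv,x(1)\rangle$ has second moment $1+\lambda q$. It would be standard normal if $x(1)$ were replaced by independent noise. Among laws with a given second moment, the centered Gaussian has the least divergence from $\mathcal N(0,1)$. Data processing therefore gives
\[
\tfrac12\big(\lambda q-\log(1+\lambda q)\big)\le d_m\le\lim_T\mathcal D_T/T .
\]
By Lemma~\ref{l:kl}, $q\to0$ uniformly in $m$ and $\hv$. For fixed $n$, a function of the entire past is an $L^2$ limit of such estimators. Finally, $\E|v(1)-v(0)|^2\to0$.
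\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:price}]
H\"older's inequality and Theorem~\ref{th:ineq}(a) give $\kappa(K)\le2\cdot3^{-3/4}\|K\|_2$, which is the stated inequality. For $K(s)=e^{-s^2/(2\tau^2)}$, the function $u(s)=e^{-s^2/\tau^2}$ gives equality. Conversely, equality and Theorem~\ref{th:ineq}(a) imply that $K$ is an $L^2$ limit of functions $ce^{-a(s-b)^2+i\omega s}$. The parameters $(\log a,b,\omega)$ stay bounded, since otherwise a subsequence would tend weakly to zero. So $K$ itself has this form. It is also positive and even, with $K(0)=1$.

Let $K(s)=e^{-|s|}$, so that $\|K\|_2=1$. The functions $p=\langle y,f\rangle$ with $|y|\le1$ form the unit ball of the reproducing kernel space of $K$, which is $\{\|p\|_2^2+\|p'\|_2^2\le2\}$. On this ball Theorem~\ref{th:ineq}(b) gives
\[
\|p\|_4^4\le3^{-1/2}(3/2)^{3/2}(1/2)^{1/2}=3/4,
\]
with equality for $p=\frac{\sqrt3}{2}\,\mathrm{sech}$. By \eqref{dual}, $\kappa(K)^2=3/4$, and $\phi=\frac{\sqrt3}{2}\,\mathrm{sech}^2$ is optimal. (In this case \eqref{dual} is Keller's eigenvalue problem \cite{keller}.) General $\tau$ follows by scaling.

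The function $K(s)=(1+s^2)^{-1/4}$ is a scale mixture of Gaussians, hence positive definite, and it is not in $L^2$. Since $K(s)\le|s|^{-1/2}$, Theorem~\ref{th:ineq}(c) gives $\kappa(K)\le\Gamma(1/4)/\Gamma(3/4)$. Equality follows by testing on $u(s/a)$ with $u\ge0$ and letting $a\to\infty$.
\end{proof}

\section*{Conclusions}
For a fixed unstructured spike, the sample covariance matrix has the optimal threshold. For a drifting spike with square-integrable correlation, no weighting of the observations by age has this property. The loss in the squared threshold is at least $3\sqrt3/4$, and weighting pairs of observations removes it. Our results are asymptotic and concern one Gaussian spike and deterministic weights. The behavior exactly at the thresholds and the design of a recursive version of pairwise forgetting are not treated here.

\section*{Appendix A. Proofs of Lemmas}
\subsection*{Proof of Lemma~\ref{l:approx}}
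Let $X$ be a matrix of $n$ consecutive observations. Bounding its signal part by the Frobenius norm gives $\E\|X\|^2\le Cn$. For symmetric matrices $P_j$,
\[
\Big\|\sum_jP_j\otimes x_jx_j^{\top}\Big\|\le\max_j\|P_j\|\,\Big\|\sum_jx_jx_j^{\top}\Big\|.
\]
Summing over groups of $n$ observations proves (a). For (b), write $M_h=UU^{\top}$ and $\bar M_h=\bar U\bar U^{\top}$, where $U$ has columns $n^{-1/2}h(j/n)\otimes x_j$. Then $\E\|U\|^2$ and $\E\|\bar U\|^2$ are bounded, and $\E\|U-\bar U\|_{\rm F}^2\le C\sup_{|s|\le\varepsilon}(1-K(s))$. The Cauchy--Schwarz inequality finishes the proof.

\subsection*{Proof of Lemma~\ref{l:noise}}
(a) Put $\tilde h=R^{1/2}h$. On symmetric matrices with the Frobenius norm define
\[
\mathcal SX=\int\psi^2\,(\tilde h^{\top}X\tilde h)\,\tilde h\tilde h^{\top}ds .
\]
The stability kernel is the Gram kernel of $\psi\tilde h\tilde h^{\top}$, so $\|\mathcal S\|<1$. The derivative of $R\mapsto R^{-1}+\int\psi hh^{\top}$ in the direction $R^{1/2}XR^{1/2}$ equals $-R^{-1/2}(X-\mathcal SX)R^{-1/2}$. Hence the implicit function theorem applies, and stability is an open condition. Differentiating \eqref{mde} gives
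\[
R'=-R^{1/2}\Big(\sum_{m\ge0}\mathcal S^mR\Big)R^{1/2}\preceq0,
\]
because $\mathcal S$ preserves positive semidefiniteness. For a step profile, the same argument gives continuity in the lengths of the steps.

(b) Let $h_b$ be the values of $h$ and $\delta_b$ the lengths of the steps. Steps with $h_b=0$ give zero rows and $\psi=1$, so we discard them. Let $\psi_b(z)=\int z(z-x)^{-1}\nu_b(dx)$ be the solution from Theorem~\ref{th:bgc}, and let $E$ be the largest point in the supports of the $\nu_b$. We claim that every stable pair $(z_*,R_*)$, with associated functions $\psi_*$ and $Q_*$, satisfies
\begin{equation}\label{claim}
E<z_*,\qquad \psi(z_*)=\psi_* .
\end{equation}

Put $z_1=\max(E,z_*)$. If $z>z_1$ and $\psi(z)\le\psi_*$ coordinatewise, then
\[
R(z)^{-1}=z-\sum_b\delta_b\psi_b(z)h_bh_b^{\top}\succ R_*^{-1}.
\]
The equations of Theorem~\ref{th:bgc} extend to this $z$ by continuity and give $\psi(z)<\psi_*$ in each coordinate. Thus $\{z>z_1:\psi(z)\le\psi_*\}$ is open and closed in $(z_1,\infty)$. It contains all large $z$, because $\psi_b(z)\to1<\psi_{*b}$. So it is the whole half-line.

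As $z\downarrow z_1$, $\psi(z)$ increases to some $\psi_1\le\psi_*$, and $R(z)\to R_1\preceq R_*$. The pair $(z_1,R_1)$ solves \eqref{mde}. We have $0\preceq Q_1\preceq Q_*$ as kernels. By Schur's product theorem, the pointwise products satisfy
\begin{equation}\label{schur}
0\preceq Q_1\circ Q_1\preceq Q_1\circ Q_*\preceq Q_*\circ Q_* .
\end{equation}
Together with $\psi_1\le\psi_*$, this shows that $(z_1,R_1)$ is stable. By (a), each $\psi_b$ has an analytic continuation near $z_1$ that is real on the real axis. By Stieltjes inversion, no $\nu_b$ has mass near $z_1$. Therefore $E<z_1=z_*$.

Next, \eqref{mde} gives $R_*-R_1=R_*\big(\int(\psi_*-\psi_1)hh^{\top}\big)R_1$. Also $\psi_*-\psi_1=\psi_*\psi_1h^{\top}(R_*-R_1)h$. So $(\psi_*-\psi_1)/\sqrt{\psi_*\psi_1}$ is fixed by the kernel
\[
\sqrt{\psi_*\psi_1}(s)\,(Q_1\circ Q_*)(s,s')\,\sqrt{\psi_*\psi_1}(s').
\]
By \eqref{schur} this kernel has norm less than one. Hence $\psi_1=\psi_*$, and \eqref{claim} is proved.

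For finite $n$, the proportions in Theorem~\ref{th:bgc} are $\delta_b+o(1)$, and the normalization differs from ours by a factor $1+o(1)$. By (a), there is $c>0$ such that for large $n$ these proportions admit stable pairs at $z-2c$ and at $z$. The latter pair converges to $(z,R)$. Apply \eqref{claim} to both pairs, and then Theorem~\ref{th:bgc}.

\subsection*{Proof of Lemma~\ref{l:res}}
\emph{The discretized model.} Let $h$ be a step profile. Consider $\bar M_h$ for a partition that refines the steps and has left endpoints $0=s_0<s_1<\dots$. In \eqref{D}, replace $f$ by $f(s_b)$ on the $b$-th interval. The Gram matrix of the frozen vectors $\bar v_b$ tends to that of the $f(s_b)$. So there is a subspace $W\subset\R^n$ of fixed dimension which depends only on $v$, contains the $\bar v_b$, and can be identified isometrically with a fixed subspace of $\mathcal H$ in such a way that $\bar v_b\to f(s_b)$. Note that $\bar v_0=v_0$.

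Condition on $v$, and split each observation into its components $x_j^{\parallel}\in W$ and $\xi_j^{\perp}\in W^{\perp}$. Let $Z^{\top}$ and $\Xi$ have columns $n^{-1/2}h(j/n)\otimes x_j^{\parallel}$ and $n^{-1/2}h(j/n)\otimes\xi_j^{\perp}$. These matrices are independent, and
\[
z-\bar M_h=\begin{pmatrix}z-Z^{\top}Z&-Z^{\top}\Xi^{\top}\\-\Xi Z&z-\Xi\Xi^{\top}\end{pmatrix}.
\]
The Schur complement of the lower right block is
\[
D_n=z-Z^{\top}\,z(z-\Xi^{\top}\Xi)^{-1}Z .
\]
The matrix $Z$ has a fixed number of columns, and their lengths are bounded in probability. On the $b$-th interval the $x_j^{\parallel}$ are independent with covariance $I+\lambda\bar v_b\bar v_b^{\top}$. Lemma~\ref{l:noise}(b) and the law of large numbers give $D_n\to D(z)$ on $\R^k\otimes W$. On the orthogonal complement of this space, $D(z)=R^{-1}\otimes I$ is positive.

With probability tending to one, $z-\Xi\Xi^{\top}\succ0$. Then $z-\bar M_h$ and $D_n$ have equally many negative eigenvalues. Also, $D_n^{-1}$ is the upper left block of $(z-\bar M_h)^{-1}$. This proves (a) for the discretized model.

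For $k=1$ and $\im z>0$, use Theorem~\ref{th:bgc} in place of Lemma~\ref{l:noise}(b). Its solution is continuous in the proportions, by uniqueness and compactness. The same computation gives (b), with $g=(z-\int\psi w)^{-1}$. The bounds $\im\psi\le0$ and $|\psi|\le|z|/\im z$ imply
\begin{equation}\label{bounds}
\im\frac1g\ge\im z,\qquad\frac1{|g|}\le|z|\Big(1+\frac{\|w\|_1}{\im z}\Big),\qquad\im D(z)\succeq\im z .
\end{equation}
In particular, $\|D(z)^{-1}\|\le1/\im z$.

\emph{The general model.} Every profile can be approximated by step profiles so that $hh^{\top}$ converges in $\|\cdot\|_*$. By Lemma~\ref{l:approx} and Markov's inequality, $M_h$ is then close in norm to a discretized matrix, with probability close to one and uniformly in $n$.

For (a), Lemma~\ref{l:noise}(a) gives $c>0$ with the following property. For $|\zeta-z|\le2c$ and all fine enough discretizations, a stable pair at $\zeta$ exists, and the discretized $D(\zeta)$ is invertible with as many negative eigenvalues as $D(z)$. Apply the first part at $\zeta=z\pm2c$. With probability tending to one, the discretized matrix has no eigenvalue within $2c$ of $z$ and has the required number above $z$. The discretized $D(z)$ converges to $D(z)$ in norm. Weyl's inequality and the resolvent identity now give (a).

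For (b), the values of $g$ for the discretizations lie in a compact subset of the open lower half-plane, by \eqref{bounds}. Along a subsequence they converge, and so do the functions $\phi$ in $L^1$. All resolvents, and $D(z)^{-1}$, have norm at most $1/\im z$. So we may pass to the limit in \eqref{mp}.

\subsection*{Proof of Lemma~\ref{l:out}}
Write $D(z_*)=(R^{-1/2}\otimes I)(I-\mathcal A)(R^{-1/2}\otimes I)$, where $\mathcal A=\int FF^{\top}ds$ and $F=\sqrt{\lambda\psi}\,R^{1/2}h\otimes f$. The operator $\mathcal A$ is compact. It has the same nonzero spectrum as the Gram kernel of $F$, which is \eqref{T}. This kernel is positive on $\{h\ne0\}^2$. By the Perron--Frobenius theorem, its top eigenvalue $1$ is simple and has an eigenfunction $\chi$ that is positive on $\{h\ne0\}$. The corresponding eigenvector of $\mathcal A$ is $\int\chi F$, which gives the form of $e$.

Thus $D(z_*)\succeq0$, and zero is a simple isolated eigenvalue. Since $R'\preceq0$, we have $\partial_z\psi\le0$, and the second line of \eqref{D} gives $D'(z)\succeq I$. So there is $c>0$ such that $D(z)$ is invertible for $0<|z-z_*|\le c$. It has no negative eigenvalue for $z>z_*$ and exactly one for $z<z_*$. Lemma~\ref{l:res}(a) gives the assertions on the two largest eigenvalues $\hl_1,\hl_2$ of $M_h$.

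For $z_*<z\le z_*+c$ it follows that, with probability tending to one,
\[
\Big|m_n(z)-\frac{\langle Y,a\otimes v_0\rangle^2}{z-\hl_1}\Big|\le\frac{2|a|^2}{c}.
\]
Multiply by $z-z_*$, let $n\to\infty$, and then let $z\downarrow z_*$. First-order perturbation theory gives $(z-z_*)D(z)^{-1}\to ee^{\top}/\langle e,D'(z_*)e\rangle$, and the lemma follows.

\subsection*{Proof of Lemma~\ref{l:sub}}
Let $\sigma_n$ be the spectral measure of $\hS_w(0)$ at the vector $v_0$. The norm of this matrix is bounded in probability by Lemma~\ref{l:approx}(a). By Lemma~\ref{l:res}(b), $\sigma_n$ converges weakly, in probability, to a probability measure $\sigma$ with Stieltjes transform $m$. We show that $\sigma$ has no atom at any $E\ge\varepsilon$. It is enough to show that $m(E+i\alpha)$ stays bounded along some sequence $\alpha\downarrow0$.

Let $z=E+i\alpha$. The first equation in \eqref{mp} gives
\[
\alpha=\frac{|\im g|}{|g|^2}\big(1-\|\phi\|_2^2\big),\qquad zg=1+\int\phi .
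\]
In particular $\|\phi\|_2<1$. Suppose that $|g|\to\infty$ along a sequence $\alpha\downarrow0$. Then $\phi\to-1$ on $\{w>0\}$, and by Fatou's lemma this set has measure at most one. In that case $|zg|\le2$ and $E\ge\varepsilon>0$, a contradiction. So we may assume that $g\to g_0\in\mathbb C$.

Under the first hypothesis, the Cauchy--Schwarz inequality gives $\lambda\|A_\phi\|\le\lambda\Lambda(|\phi|)\le c<1$. Hence $m$ stays bounded.

Now let $w$ be regular. Suppose that $g_0\ne0$ and that $1/g_0$ lies in the closure of $w([0,L))$. As $w$ vanishes at infinity, this value is approached at a finite point $s_0$. By the Lipschitz condition, $\liminf|\phi(s)|\ge c/|s-s_0|$ on one side of $s_0$. This contradicts Fatou's lemma. Hence $|1-g_0w|$ is bounded below, and $\phi\to\phi_0=g_0w/(1-g_0w)$ in $L^1$. So $A_\phi$ converges in norm to the compact operator $A_{\phi_0}$, and it remains to check that $I-\lambda A_{\phi_0}$ is injective.
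\begin{itemize}
\item Let $g_0$ be non-real. Then $\im\phi_0=w\im g_0/|1-g_0w|^2$ has one strict sign on $\{w>0\}$. If $y=\lambda A_{\phi_0}y$, then $\int\im\phi_0\,|\langle f,y\rangle|^2=0$. So $\langle f,y\rangle=0$ almost everywhere on $\{w>0\}$, and $y=0$.
\item Let $g_0$ be real. By continuity, $1-g_0w$ has constant sign on $[0,L)$. So either $\phi_0\le0$, and injectivity is clear, or $0<g_0<1/\sup w$. In the second case $\|\phi_0\|_2\le1$ gives $g_0\le g_w$, and $\lambda\|A_{\phi_0}\|\le\lambda/\lambda_c(w)<1$.
\end{itemize}

Finally, split $y_n$ into its spectral components inside and outside $[E_n-\alpha,E_n+\alpha]$. This gives
\[
|\langle y_n,v_0\rangle|\le\sup_{E\ge\varepsilon}\sigma_n([E-\alpha,E+\alpha])^{1/2}+\frac{|v_0|}{\alpha}\,|(\hS_w(0)-E_n)y_n| .
\]
The right-hand side is at most $\sup_{E\ge\varepsilon}\sigma([E-2\alpha,E+2\alpha])^{1/2}+o(1)$ in probability. This supremum tends to zero with $\alpha$, because $\sigma$ has no atom in $[\varepsilon,\infty)$.

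\subsection*{Proof of Lemma~\ref{l:cpast}}
Write $\Sigma_t=\hS_w(t)$. Then $\Sigma_t=\gamma\Sigma_{t-1}+x(t)x^{\top}(t)/n$, with $\gamma=e^{-1/(\ell n)}$.

(a) We have $\Sigma_t\succeq\gamma^{t-t'}\Sigma_{t'}$ for $t'\le t$. Apply Theorem~\ref{th:win}(a) at $O(1)$ times whose spacing is a small multiple of $n$, and compare each $t$ with its two neighbors in this grid. For some $c>0$, with probability tending to one,
\[
\hl_1(\Sigma_t)\ge\rho-c,\qquad\hl_2(\Sigma_t)\le\rho-3c\qquad(0\le t\le T).
\]
Let $e_t$ be the leading unit eigenvector of $\Sigma_t$. Since $\xi(t)$ is independent of $e_{t-1}$, Gaussian tail bounds give $|x(t)|\,|\langle x(t),e_{t-1}\rangle|/n\le n^{-1/3}$ for all $1\le t\le T$, with probability tending to one. We work on these two events. Project the identity
\[
\big(\Sigma_t-\gamma\hl_1(\Sigma_{t-1})\big)e_{t-1}=x(t)\langle x(t),e_{t-1}\rangle/n
\]
on $e_t^{\perp}$. This shows that the angle between the lines of $e_{t-1}$ and $e_t$ is $O(n^{-1/3})$.

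Put $B_t=\Sigma_t\cdots\Sigma_1$ and $\varrho=(\rho-3c)/(\rho-c)<1$. Let $\alpha_t$ be the angle between the lines of $B_te_0$ and $e_t$. Then $\alpha_0=0$ and $\tan\alpha_t\le\varrho\tan(\alpha_{t-1}+O(n^{-1/3}))$. By induction, $\alpha_t=O(n^{-1/3})$ uniformly in $t$. Hence
\[
|B_Te_0|\ge\prod_{t=1}^T\big(1-O(n^{-2/3})\big)\hl_1(\Sigma_t).
\]
The exterior square of $B_T$ has norm at most $\prod_t\hl_1(\Sigma_t)\hl_2(\Sigma_t)$. The vector $\hv(0)$ is uniform and independent of $B_T$, so $|B_T\hv(0)|\ge\|B_T\|/n\ge|B_Te_0|/n$ with probability tending to one. The sine of the angle between $\hv(T)$ and $B_Te_0$ is then
\[
\frac{|B_T\hv(0)\wedge B_Te_0|}{|B_T\hv(0)|\,|B_Te_0|}\le n\,(\varrho+o(1))^T\to0 .
\]

(b) Put $r_t=\hv(t)^{\top}\Sigma_t\hv(t)$. For a given $t$, let $a_i=\hv(t-1)^{\top}\Sigma_t^i\hv(t-1)$ and $\Delta_t=|(\Sigma_t-a_1)\hv(t-1)|$. By the Cauchy--Schwarz inequality,
\[
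r_t=\frac{a_3}{a_2}\ge\frac{a_2}{a_1}=a_1+\frac{\Delta_t^2}{a_1}\ge\gamma r_{t-1}+\frac{\Delta_t^2}{\|\Sigma_t\|}.
\]
Sum over $t$, and use $0\le r_t\le\|\Sigma_t\|$ and $\E\|\Sigma_t\|\le C$. We obtain
\[
\frac1T\sum_{t=1}^T\E\frac{\Delta_t^2}{\|\Sigma_t\|}\le C\Big(\frac1T+1-\gamma\Big)\to0 .
\]
Since $\|\Sigma_t\|$ is bounded in probability, $\Delta_t\to0$ at the random time $t$.

\subsection*{Proof of Lemma~\ref{l:kl}}
\emph{A finite horizon.} We first show that $\mathcal D_{Ln}(\lambda)=o(n)$ for each fixed integer $L$. We use a conditioned second moment, as in \cite{pwbm}. Let $\Theta=(\sqrt\lambda\,\eta_jv_j)_{0\le j<Ln}$ be the signal. Define the positive semidefinite matrix
\[
J=\frac{\lambda^2}{n}\Big(\eta_i\eta_jK\big(\tfrac{i-j}{n}\big)\langle v_i,v_j\rangle\Big)_{i,j}.
\]
Let $J_0$ be obtained from $J$ by replacing each $\langle v_i,v_j\rangle$ with its mean. The variance of $\langle v_i,v_j\rangle$ is at most $2/n$, so $\E\|J-J_0\|_{\rm F}^2=O(1/n)$. With $F=f\otimes f$, the law of large numbers in the Hilbert--Schmidt norm gives
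\[
\|J_0\|=\Big\|\frac{\lambda^2}{n}\sum_j\eta_j^2F(j/n)F(j/n)^{\top}\Big\|\to\lambda^2\Big\|\int_0^LFF^{\top}\Big\|\le\lambda^2\|K\|_2^2<1 .
\]
Here we used that the Gram kernel of $F$ is $K(s-s')^2$. Also $\tr J\to\lambda^2L$. So, for some $c>0$, the event $\mathcal E=\{\|J\|\le1-c,\ \tr J\le2\lambda^2L\}$ has probability tending to one.

Let $P_{\mathcal E}$ be the law of the data given $\mathcal E$, and $P_0$ the law of pure noise. Let $\Theta'$ be an independent copy of $\Theta$, built from $\eta'$ and $v'$. Integrating first over $v'$ and then over $\eta'$, we get
\begin{align*}
\mathbf P(\mathcal E)^2\int\Big(\frac{dP_{\mathcal E}}{dP_0}\Big)^2dP_0&\le\E\big[1_{\mathcal E}\,e^{\langle\Theta,\Theta'\rangle}\big]=\E\big[1_{\mathcal E}\,e^{\eta'^{\top}J\eta'/2}\big]\\
&=\E\big[1_{\mathcal E}\det(I-J)^{-1/2}\big]\le e^{\lambda^2L/c}.
\end{align*}
By Jensen's inequality, $\KL(P_{\mathcal E}\|P_0)=O(1)$. By convexity and the bound $\E|\Theta|^4=O(n^2)$,
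\[
\mathcal D_{Ln}(\lambda)\le\KL(P_{\mathcal E}\|P_0)+\tfrac12\E\big[|\Theta|^21_{\mathcal E^c}\big]=o(n).
\]

\emph{Long horizons.} As $K\in L^2$, its spectral measure has a density. So $K=\chi*\chi$ for some real even $\chi\in L^2$. We may therefore realize the $i$-th coordinate of $v(t)$ as $n^{-1/2}\int\chi(t/n-s)\,dW_i(s)$, with independent white noises $W_i$.

For $t/n\in I_m=[mL,(m+1)L)$, define $v^{\circ}(t)$ by the same formula, but outside $I_m$ replace $W_i$ by a fresh independent copy $W_i^{(m)}$. The segments of $v^{\circ}$ on different intervals $I_m$ are independent, and each has the law of the corresponding segment of $v$. Moreover,
\[
\E|v(t)-v^{\circ}(t)|^2=2\int_{s\notin I_m}\chi(t/n-s)^2ds .
\]
The average of this over a segment is at most some $\varepsilon_L$, which does not depend on $n$ and tends to zero as $L\to\infty$.

Let $T$ be a multiple of $Ln$. Let $\Theta$ and $\Theta^{\circ}$ be the signals for $0\le t<T$ built from $v$ and $v^{\circ}$, with the same $\eta$. Choose $\beta\in(0,1)$ such that $\lambda'=\lambda/(1-\beta)<\lopt$. With independent standard Gaussian arrays $\Xi_1$ and $\Xi_2$, the data have the law of
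\[
\big(\Theta^{\circ}+\sqrt{1-\beta}\,\Xi_1\big)+\big(\Theta-\Theta^{\circ}+\sqrt\beta\,\Xi_2\big).
\]
Revealing the two brackets separately can only increase the divergence from pure noise. The first bracket contributes $\frac{T}{Ln}\mathcal D_{Ln}(\lambda')$. Given the first bracket, the second is a mixture of shifted Gaussians. By convexity it contributes at most $\E|\Theta-\Theta^{\circ}|^2/(2\beta)$. Hence
\[
\frac{\mathcal D_T(\lambda)}{T}\le\frac{\mathcal D_{Ln}(\lambda')}{Ln}+\frac{\lambda\varepsilon_L}{2\beta}.
\]
Let $T\to\infty$, then $n\to\infty$, and then $L\to\infty$.

\section*{Appendix B. Gram matrices and sharp inequalities}
The first statement combines Theorem~1 and Propositions~3 and~5 of \cite{bgc}, applied with the class covariances $k\,h_bh_b^{\top}\otimes I_n$.

\begin{theorem}[Benaych-Georges and Couillet]\label{th:bgc}
Fix finitely many vectors $h_b\in\R^k$, and let the proportions $\delta_b=n_b/n$ stay bounded away from zero and infinity. Let $G^0$ be the Gram matrix of independent vectors, of which $n_b$ are distributed as $n^{-1/2}h_b\otimes\xi$ with $\xi\sim\mathcal N(0,I_n)$. For $\im z>0$, the system
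\[
\psi_b=\frac1{1-h_b^{\top}Rh_b},\qquad R=\Big(z-\sum_b\delta_b\psi_bh_bh_b^{\top}\Big)^{-1}
\]
has a unique solution with $\im\psi_b\le0$, $\im(\psi_b/z)\le0$ and $|\psi_b|\le|z|/\im z$. It has the form $\psi_b(z)=\int z(z-x)^{-1}\nu_b(dx)$, where the $\nu_b$ are compactly supported probability measures on $[0,\infty)$.

Let $S$ be the union of $\{0\}$ and the supports of the $\nu_b$. The largest distance from an eigenvalue of $G^0$ to $S$ tends to zero. If $z\in\mathbb C$ stays at a distance bounded below from $S$, then
\[
a^{\top}\big[z(z-G^0)^{-1}-\Psi(z)\big]a'\to0
\]
in probability for deterministic vectors $a,a'$ of bounded length. Here $\Psi(z)$ is diagonal and equals $\psi_b(z)$ on class $b$.
\end{theorem}

\begin{theorem}\label{th:ineq}
The following inequalities hold on $\R$, and their constants are sharp.

(a) \cite{beckner,bl} $\|K*u\|_4\le2\cdot3^{-3/4}\|K\|_2\|u\|_{4/3}$. Moreover \cite{christ}, for each $\varepsilon>0$ there is $\varepsilon'>0$ with the following property. If $u\ne0$ and equality holds up to a factor $1-\varepsilon'$, then $K$ is within $\varepsilon\|K\|_2$ in $L^2$ of a function $ce^{-a(s-b)^2+i\omega s}$ with $a>0$.

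(b) \cite{nagy} $\|p\|_4^4\le3^{-1/2}\|p\|_2^3\|p'\|_2$.

(c) \cite{lieb} $\iint u(s)|s-s'|^{-1/2}u(s')\,ds\,ds'\le\frac{\Gamma(1/4)}{\Gamma(3/4)}\|u\|_{4/3}^2$.
\end{theorem}

\end{document}
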